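\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dt}{\widetilde{\mathcal{D}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PQ}{PQ(\mathcal{H})}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\TN}{\mathrm{TN}}
\newcommand{\Ut}{\widetilde U}
\newcommand{\Vt}{\widetilde V}

\title{A Trichotomy with Sharp Constants for\\ Fairness Constrained Learning under Malicious Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy a fairness-constrained learner must lose when an $\alpha$ fraction of its data is malicious. Blum, Okoroafor, Saha and Stangl examined several constraints one at a time and found losses of order $\alpha$, $\sqrt\alpha$ and $1$. We prove that these are the only possibilities for any finite set of constraints that equalize ratios of linear functions of the confusion matrix, and we give a test on the coefficients that decides which one occurs. Whenever the loss tends to zero, we also determine its leading constant. For example, the optimal loss is $(2+o(1))\alpha$ for Demographic Parity, and $\sqrt{(c-1)\alpha}+O(\alpha)$ for Equal Opportunity when at least a $1/c$ fraction of each group is positive. One learner attains all of these constants, for any number of groups, without knowing $\alpha$, and from finite samples. The restriction to ratios of linear functions is needed: without it, every exponent between $1/2$ and $1$ occurs.
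\end{abstract}

\section{Introduction}

Classifiers that make decisions about people are often trained under a constraint that some statistic, such as the acceptance rate, be equal across demographic groups. The constraint ties the groups together. An adversary who plants a few examples in a small group may therefore change how a large group is treated, and cause far more damage than its share of the data would suggest.

Konstantinov and Lampert \cite{KL22} showed that in the Malicious Noise model this damage can be severe for proper learners. Blum, Okoroafor, Saha and Stangl \cite{BOSS} showed that randomized classifiers do much better for some constraints. At noise rate $\alpha$, their main theorems give an accuracy loss of $O(\alpha)$ for Demographic Parity and $\Theta(\sqrt\alpha)$ for Equal Opportunity. For Equalized Odds and Predictive Parity the loss remains $\Omega(1)$.

Each of these results has its own proof. They do not say what property of a constraint sets its rate, whether other rates exist, or how large the loss is within a rate.

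\subsection{Our Contributions}

We ask:
\begin{center}
\emph{Can the optimal accuracy loss under Malicious Noise be read off\\ from the formula that defines a fairness constraint?}
\end{center}
It can, for all linear-fractional constraints. The answer rests on one property. Write $\TP,\FP,\FN,\TN$ for the entries of a group's confusion matrix.

\begin{definition}[Split constraint]\label{def:split}
A constraint is \emph{split} if it equalizes across groups the ratio between two nonzero forms
\[
U=u_1\TP+u_0\FP,\qquad V=v_1\FN+v_0\TN,\qquad u_1,u_0,v_1,v_0\ge0 .
\]
\end{definition}

Thus $U$ is a weighted count of accepted examples and $V$ is a weighted count of rejected ones. Demographic Parity has all four weights equal to one. Equal Opportunity has $U=\TP$ and $V=\FN$. Our results are as follows.

\begin{enumerate}
\item We classify all linear-fractional notions (Theorem~\ref{thm:main}). A split constraint costs $\Theta(\alpha)$ if both $\TP$ and $\TN$ have positive weight, and $\Theta(\sqrt\alpha)$ otherwise. Every other constraint, and every combination of two or more different constraints, costs $\Omega(1)$.
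\item We find the optimal leading constant for every split constraint. Fair-ERM over the randomized class of \cite{BOSS} attains it for any number of groups, and no learner does better.
\item For Demographic Parity the constant is $2$ (Theorem~\ref{thm:dp}). Unconstrained ERM loses at most $(1+o(1))\alpha$, so this constraint does amplify the adversary.
\item For Equal Opportunity we also weaken the assumption of \cite{BOSS} that every group has a constant fraction of positives. Comparable base rates suffice, however small they are (Theorem~\ref{thm:eo}).
\item The rates persist under total variation corruption (Theorem~\ref{thm:stable}), and the constants persist with finite samples and an adaptive adversary (Theorem~\ref{thm:sample}). Nonlinear statistics can have other rates (Theorem~\ref{thm:nonlinear}).
\end{enumerate}

\section{Related Work}

Malicious noise is due to Valiant \cite{Val85}. Kearns and Li \cite{KL93} proved lower bounds by making different clean distributions look identical after corruption, a method we use in Appendix~\ref{app:linear}. For realizable learning without fairness constraints, the optimal error of randomized hypotheses is $\alpha/(2(1-\alpha))$ \cite{CB99}, and Blanc \cite{Bla26} attains it with a sample linear in the VC dimension. Our setting is agnostic and constrained.

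The closest work is \cite{BOSS}. We use its model and its randomized class. We also borrow three of its ideas: repairing $h^*$ by random overrides, planting positives in the rejected region of a small group, and erasing the signal in a tiny group. Its upper bounds are proved for two groups, and move each group either to the clean value of the statistic or to another group's corrupted value. We get sharp constants by moving all groups to a new, optimized value. The classification in Appendix~\ref{app:constant} has no counterpart there.

Agarwal, Deshpande, Rajaraman and Sundaram \cite{ADRS} later showed that the accuracy of the randomized fair Bayes-optimal classifier is robust to malicious noise for Demographic Parity, Equal Opportunity and Predictive Equality, while that of the deterministic one is not. These three constraints are split. Our bounds cover arbitrary hypothesis classes and are uniform in the group sizes.

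\subsection{Group Fairness Discussion}

Linear-fractional statistics were proposed as a common framework for group fairness in \cite{CHKV}, and randomized post-processing goes back to \cite{HPS}. Celis, Mehrotra and Vishnoi \cite{CMV} study such statistics under adversarial perturbations. They lose at most twice the perturbation rate in accuracy by relaxing the constraint, assuming that certain events in each group are more likely than a perturbation. Like \cite{KL22}, they bound the violation on clean data. We follow \cite{BOSS}: the constraint must hold exactly on the data the learner sees, and groups may be arbitrarily small.

\section{Preliminaries}

An example $(x,z,y)\sim\D$ has features $x$, a group $z$ among $k\ge2$ disjoint groups, and a label $y\in\{0,1\}$. Group $z$ has mass $r_z$ and base rate $\pi_z=P[y=1\mid z]$. A classifier $f$ accepts with probability $f(x,z)$. Under a finite measure $M$, its confusion matrix $C_z=(\TP,\FP,\FN,\TN)$ lists the \emph{masses} of the four outcomes in group $z$, and $\err_M(f)=\sum_z(\FP+\FN)$.

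For a class $\Hc$ of binary classifiers, $\PQ$ is the randomized expansion of \cite{BOSS}, applied in each group. It consists of the classifiers $(1-p_z)h(x,z)+p_zq_z$ with $h\in\Hc$ and $p_z,q_z\in[0,1]$. It is closed under further overrides of this kind.

Clean base rates lie in a fixed interval $I=[\pi_-,\pi_+]$ with $0<\pi_-<\frac12<\pi_+<1$. For a split constraint put
\[
u(\pi)=u_1\pi+u_0(1-\pi),\qquad v(\pi)=v_1\pi+v_0(1-\pi).
\]
For such a constraint we also allow $\pi_-=0$ or $\pi_+=1$, provided $u$ and $v$ are positive on $I$. This covers $I=[0,1]$ for Demographic Parity, and $I=[1/c,1]$ for Equal Opportunity as in \cite{BOSS}. Unless stated otherwise, implicit constants depend only on the fairness notion and $I$. They never depend on $k$ or the $r_z$.

\subsection{Fairness Notions}

A \emph{linear-fractional constraint} equalizes $\ell_1(C_z)/\ell_2(C_z)$ across groups, where $\ell_1,\ell_2$ are linearly independent linear forms on $\mathbb R^4$ with coefficients of any sign. We read the equalities with denominators cleared, so $0/0$ agrees with every value. Equivalently, some nonzero form in the plane $\Pi=\mathrm{span}(\ell_1,\ell_2)$ vanishes on every $C_z$. We identify the constraint with $\Pi$. It is split when $\Pi=\mathrm{span}(U,V)$ as in Definition~\ref{def:split}.

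A \emph{linear-fractional notion} $\F$ is a nonempty finite set of such planes, and a classifier is \emph{fair} if it satisfies all of them. Appendix~\ref{app:table} lists examples.

\subsection{Adversary Model}

The learner sees $\Dt=(1-\alpha)\D+\alpha\mathcal N$, where the adversary chooses the distribution $\mathcal N$. Rescaling a measure does not affect fairness, so we often use
\[
M=\frac{\Dt}{1-\alpha}=\D+\nu,\qquad\text{where $\nu\ge0$ has mass }\ \eta=\frac{\alpha}{1-\alpha}.
\]
We write $\nu_z$ for the mass of $\nu$ in group $z$. Section~\ref{sec:ext} treats stronger adversaries.

\subsection{Core Learning Problem}

Assume that $\Hc$ contains a classifier that is fair on $\D$, and let $h^*$ be the most accurate one. A learner must return a classifier $f$ that is fair on $\Dt$. Its \emph{loss} is $\err_\D(f)-\err_\D(h^*)$, or $1$ if no such $f$ exists. The definition in \cite{BOSS} takes an absolute value here. We do not penalize a learner for beating $h^*$.

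\begin{definition}[Optimal loss]
$\displaystyle \beta^*(\alpha)=\sup_{\Hc}\ \inf_{\text{learner}}\ \sup_{\D,\mathcal N}\ \mathbb E[\text{loss}]$.
\end{definition}

The learner here may know $\alpha$, $I$ and $\Hc$, may use randomness, and may return any classifier. Our upper bounds all use \emph{Fair-ERM}, which minimizes $\err_{\Dt}$ over the members of $\PQ$ that are fair on $\Dt$. If a minimum is not attained, a near-minimizer changes the bounds by an arbitrarily small amount.

\section{Main Results: The Trichotomy}

We first define the constant for the middle regime. For weights $(u_1,u_0)$ let
\[
K_1=\max_{\substack{w_1\in I,\ w_1>0\\ 0\le w_0\le\min(w_1,1-w_1)}}(u_1w_1+u_0w_0)\Big(1-\frac{w_0}{w_1}\Big),
\qquad
K_2=\frac{1-\pi_-}{\big(\sqrt{u_1\pi_-}+\sqrt{u(\pi_-)}\big)^2},
\]
and $K(u_1,u_0;I)=2\sqrt{K_1K_2}>0$. Let $K_\F$ be $K(u_1,u_0;I)$ if $v_0=0$, and $K(v_0,v_1;1-I)$ if $u_1=0$. If both weights vanish, take the larger value.

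\begin{theorem}[Trichotomy]\label{thm:main}
Let $\F$ be a linear-fractional notion and let $k\ge2$. As $\alpha\to0$:
\begin{enumerate}
\item[(i)] If $\F$ is a single split constraint with $u_1v_0>0$, then
\[
\beta^*(\alpha)=(\Lambda+o(1))\,\alpha,\qquad \Lambda=1+\max\{u_0/u_1,\ v_1/v_0\}.
\]
\item[(ii)] If $\F$ is a single split constraint with $u_1v_0=0$, then $\beta^*(\alpha)=(K_\F+o(1))\sqrt\alpha$.
\item[(iii)] In every other case, $\beta^*(\alpha)=\Omega(1)$.
\end{enumerate}
For every $\Hc$, Fair-ERM loses at most $\Lambda\eta$ in case (i), and at most $K_\F\sqrt\alpha+O(\alpha)$ in case (ii).
\end{theorem}

A classifier satisfies a split constraint exactly when there is a \emph{level} $\theta\in[0,\infty]$ with $V=\theta U$ in every group, where $\theta=\infty$ means $U=0$. Accepting everyone gives $V=0$ and rejecting everyone gives $U=0$. Random overrides can therefore bring any group to any level, whatever the adversary has done. Cases (i) and (ii) differ in what this costs.

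\subsection{The Linear Regime and Demographic Parity}

An override hurts only when it destroys a true positive or a true negative. If both have positive weight, each such mistake moves the group a proportional distance toward its target. The repair then costs no more than a constant times the corrupted mass.

The constant $\Lambda$ has two terms because one corrupted example can do harm twice. It can hide which hypothesis is best, and it can also use up a group's share of acceptances. Appendix~\ref{app:linear} proves that both effects can be achieved in full at once. For Demographic Parity it gives bounds with no asymptotics.

\begin{theorem}[Demographic Parity]\label{thm:dp}
For $I=[0,1]$ and $\alpha<1/3$,
\[
\frac{2\eta}{(1+\sqrt{2\eta})^2}\ \le\ \beta^*(\alpha)\ \le\ 2\eta .
\]
\end{theorem}

\subsection{The Square Root Regime and Equal Opportunity}

If $v_0=0$, planted false negatives can hide among true negatives, which the statistic ignores. Restoring the clean level $\theta$ may then require accepting a whole group. We aim instead at level $\theta+\gamma$. The shift costs at most $K_1\gamma$, and it reduces the price of a unit of corruption to about $K_2/\gamma$. The best $\gamma$ gives $2\sqrt{K_1K_2\eta}$. Appendix~\ref{app:sqrt} proves this, a matching lower bound, and the following explicit form.

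\begin{theorem}[Equal Opportunity]\label{thm:eo}
Suppose every base rate is at least $1/c$, where $c>1$, and let $\bar\pi=P_\D[y=1]$. For every $\alpha\in(0,1)$, Fair-ERM loses at most
\[
\sqrt{(c-1)\bar\pi\eta}+\eta .
\]
For fixed $c>2$ and $I=[1/c,1]$, we have $\beta^*(\alpha)=\sqrt{(c-1)\alpha}+O(\alpha)$.
\end{theorem}

For comparison, the two-group proof in \cite{BOSS}, followed as written, gives a bound of order $c\sqrt\alpha$. Also, if all base rates are within a factor $\kappa$ of each other, Theorem~\ref{thm:eo} gives $\sqrt{\kappa\eta}+\eta$ no matter how rare positives are.

\subsection{The Constant Regime}

Two attacks together defeat every remaining notion. The first makes the features of a tiny group useless and gives it a base rate of the adversary's choice. To survive it, a constraint must let a coin flip match the statistic of any Bayes-optimal classifier, at every base rate. The second attack slightly separates the base rates of two large groups. Appendix~\ref{app:constant} shows that only split planes survive both. Two different split constraints then fail together, because a coin has one parameter and must satisfy two equations.

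\section{Main Results: Extensions}\label{sec:ext}

The proofs for this section are in Appendix~\ref{app:ext}.

\subsection{Arbitrary Perturbations}

Let $d_{\rm H}(\D,\Dt)^2=\int(\sqrt{d\D}-\sqrt{d\Dt})^2$ be the squared Hellinger distance.

\begin{theorem}\label{thm:stable}
For a split constraint and any distribution $\Dt$, Fair-ERM loses $O(d_{\rm H}(\D,\Dt))$. If $u_1v_0>0$, it loses $O(d_{\rm TV}(\D,\Dt))$.
\end{theorem}

Since $d_{\rm H}^2\le2d_{\rm TV}$, the three rates are unchanged if the adversary may choose any $\Dt$ within total variation distance $\alpha$ of $\D$.

\subsection{Finite Samples}

We use the model of \cite{KL22}. Each of $n$ independent examples from $\D$ is marked independently with probability $\alpha$. The adversary sees the whole sample and then replaces the marked examples.

\begin{theorem}\label{thm:sample}
Let $\Hc$ have VC dimension $d$, let $\alpha\le1/4$, and put $\varepsilon=\sqrt{(d+k+\log(1/\delta))/n}$. Fair-ERM on the corrupted sample is exactly fair on that sample. With probability at least $1-\delta$, it loses at most $\Lambda\eta+O(\varepsilon)$ in case (i), and at most $K_\F\sqrt\alpha+O(\alpha+\varepsilon)$ in case (ii).
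\end{theorem}

Treating sampling error as additional corruption would cost $\sqrt\varepsilon$ in case (ii). The Hellinger bound avoids this, with no minimum group size.

\subsection{Nonlinear Statistics}

\begin{theorem}\label{thm:nonlinear}
Fix a real $s>1$. Suppose two groups must have the same value in $[0,\infty]$ of $(\FN+\TN^s)/(\TP+\FP)$, computed from confusion matrices normalized to sum to one. Then $\beta^*(\alpha)=\Theta(\alpha^{s/(2s-1)})$.
\end{theorem}

A single quadratic term thus already produces the rate $\alpha^{2/3}$.

\section{Discussion}

Among linear-fractional notions, robustness to malicious noise is exceptional. It requires a single constraint that compares accepted weight with rejected weight. For such constraints, the simple randomization of \cite{BOSS} is optimal to first order among all learners.

We have not determined the constant in case (iii), and we make no claim about the running time of Fair-ERM. A classification of nonlinear statistics also remains open. Finally, a notion in case (iii) may still be the right one for an application. The theorem says only that enforcing it exactly on unreliable data can be expensive.

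\appendix

\section{Fairness Notions}\label{app:table}

\begin{center}
\begin{tabular}{lll}
\toprule
Notion & Forms spanning $\Pi$ & Leading term of $\beta^*(\alpha)$\\
\midrule
Demographic Parity & $\TP+\FP,\ \FN+\TN$ & $2\alpha$\\
Equal Opportunity & $\TP,\ \FN$ & $\sqrt{\alpha\,\pi_+(1-\pi_-)/\pi_-}$\\
Predictive Equality & $\FP,\ \TN$ & $\sqrt{\alpha\,\pi_+(1-\pi_-)/(1-\pi_+)}$\\
Treatment Equality & $\FP,\ \FN$ & $2(\sqrt2-1)\sqrt\alpha$, if $\pi_+\ge1/\sqrt2$\\
Predictive Parity & $\TP,\ \FP$ & $\Theta(1)$\\
False Omission Rate Parity & $\FN,\ \TN$ & $\Theta(1)$\\
Accuracy Parity & $\TP+\TN,\ \FP+\FN$ & $\Theta(1)$\\
$F_1$ Parity & $\TP,\ \FP+\FN$ & $\Theta(1)$\\
Equalized Odds & $\{\TP,\FN\}$ and $\{\FP,\TN\}$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Split Constraints}

We use three observations throughout.

\emph{Mirroring.} Exchanging $0$ and $1$ in both labels and predictions preserves error. It sends $(u_1,u_0,v_1,v_0)$ to $(v_0,v_1,u_0,u_1)$, $I$ to $1-I$, and $\theta$ to $1/\theta$. In upper bounds we may therefore assume that the clean level satisfies $\theta\le1$.

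\emph{From a repair to Fair-ERM.} If $g\in\PQ$ is fair on $M$, the output $\hat f$ of Fair-ERM satisfies
\begin{equation}\label{eq:erm}
\err_\D(\hat f)\le\err_M(\hat f)\le\err_M(g)\le\err_\D(g)+\eta .
\end{equation}
The same chain shows that unconstrained ERM loses at most $\eta$.

\emph{Two groups suffice for lower bounds.} To obtain $k$ groups, divide group $A$ into $k-1$ identical copies. Averaging a fair classifier over the copies preserves its error and every linear-fractional constraint.

\subsection{Repair and Stability}

We work in one group at a time and drop the index $z$ where possible. Plain symbols refer to a classifier $h$ under $\D$, tildes to $h$ under the corrupted measure, and the subscript $\nu$ to $h$ under $\nu$. Under the corrupted measure, $\bar U$ is the value of $U$ for accepting everyone, and $\bar V$ is the value of $V$ for rejecting everyone.

\begin{proposition}[Repair]\label{prop:repair}
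Let $\theta'\in[0,\infty)$ and $E=\Vt-\theta'\Ut$. If $E\neq0$, the following override makes $V=\theta'U$ hold under the corrupted measure.
\begin{enumerate}
\item[(a)] If $E>0$, output $1$ with probability $p=E/(E+\theta'\bar U)$. Then $p\Vt\le E$.
\item[(b)] If $E<0$, output $0$ with probability $p=|E|/(|E|+\bar V)$. Then $p(\theta'\Ut+v_1\widetilde\TP)\le|E|$.
\end{enumerate}
Under any measure, the error grows by $p(\TN-\FN)$ in (a) and by $p(\TP-\FP)$ in (b), with the entries taken under that measure.
\end{proposition}

\begin{proof}
In (a), the new value of $V-\theta'U$ is $(1-p)E-p\theta'\bar U=0$, and $E+\theta'\bar U\ge\Vt$ because $\bar U\ge\Ut$. In (b), the new value is $(1-p)E+p\bar V=0$, and $|E|+\bar V=\theta'\Ut+v_1\widetilde\TP+v_0\widetilde\FP$. The last claim follows by counting the changed decisions.
\end{proof}

In particular, any group can be repaired at a cost of at most $r$ under $\D$.

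\begin{lemma}[Stability]\label{lem:stable}
Let $h\in\PQ$ be fair on $\D$ at level $\theta\le1$, and let $\Dt$ be any distribution. Put $\Delta_z=\|C_z-\widetilde C_z\|_1$ and $\omega_z=\|C_z^{1/2}-\widetilde C_z^{1/2}\|_2$, with entrywise roots. Let $\Delta=\sum_z\Delta_z$ and $\omega^2=\sum_z\omega_z^2$. Then some $g\in\PQ$ is fair on $\Dt$ and has $\err_\D(g)\le\err_\D(h)+O(\omega)$. If $v_0>0$, the last term can be replaced by $O(\Delta)$.
\end{lemma}

\begin{proof}
We have $\omega_z^2\le\Delta_z$, $\omega\le\sqrt2$, and $\Delta\le2\omega$ by Cauchy--Schwarz. Assume $\omega>0$. Repair every group to $\theta'=\theta+\gamma$, where $\gamma=0$ if $v_0>0$ and $\gamma=\omega$ otherwise.

If a form $\ell$ has nonnegative coefficients, then $\sqrt{\ell(C)}$ is a seminorm of $C^{1/2}$. So it changes by $O(\omega_z)$ between $C_z$ and $\widetilde C_z$. Hence a group with $\bar U<ru(\pi)/2$ or $\bar V<rv(\pi)/2$ has $r=O(\omega_z^2)$, and costs $O(\Delta_z)$. Groups with $r=0$ cost nothing. In the remaining groups, $\bar U,\bar V=\Omega(r)$.

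In case (b), $|E|\le\gamma U+O(\Delta_z)$. The cost is at most $pr\le r|E|/\bar V=O(\gamma r+\Delta_z)$.

In case (a) with $v_0>0$, we have $E=O(\Delta_z)$. The cost is at most $p\widetilde\TN+\Delta_z\le E/v_0+\Delta_z=O(\Delta_z)$.

In case (a) with $v_0=0$, the identity $V=\theta U$ gives $\Vt^{1/2}\le(\theta\Ut)^{1/2}+e$ for some $e=O(\omega_z)$. By Cauchy--Schwarz, $\Vt\le(\theta+\gamma)(\Ut+e^2/\gamma)$, so $E\le\theta'e^2/\gamma$. The cost is at most $pr\le rE/(\theta'\bar U)=O(\omega_z^2/\gamma)$.

The total is $O(\Delta)$ if $v_0>0$, and $O(\gamma+\Delta+\omega^2/\gamma)=O(\omega)$ otherwise.
\end{proof}

\subsection{The Linear Regime}\label{app:linear}

Rescale so that $u_1=v_0=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), upper bound]
Let $h\in\PQ$ be fair on $\D$ at level $\theta\le1$. Repair it on $M$ with $\theta'=\theta$, so that $E=V_\nu-\theta U_\nu$. In case (a), the error on $M$ grows by at most $p\Vt\le E\le V_\nu$. In case (b) we have $\theta>0$, and it grows by at most $p\Ut\le|E|/\theta\le U_\nu$. The repaired classifier $g$ thus has
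\[
\err_M(g)\le\err_\D(h)+\sum_z(\FP_\nu+\FN_\nu+U_\nu+V_\nu)\le\err_\D(h)+\Lambda\eta .
\]
Take $h=h^*$ and use the first two inequalities of \eqref{eq:erm}. This argument does not use the base rates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), lower bound]
By mirroring, assume $u_0\ge v_1$. Fix an integer $m\ge2$ and $\pi_A\in(\pi_-,\frac12)$. Implicit constants in this proof may depend on both. Put $\lambda=(m-1+1/m)/(m+u_0)$, and define $r\in(0,1)$ and $\sigma$ by
\[
\sigma=(1-r)(1-2\pi_A)\frac{v(\pi_A)}{u(\pi_A)}=\lambda r\,v(\tfrac12).
\]

We build distributions $\D_1,\dots,\D_m$. Group $A$ has mass $1-r$. It has two points, both with label frequency $\pi_A$, carrying fractions $q^*$ and $1-q^*$ of its mass. Group $B$ has mass $r$ and points $x_0,\dots,x_m$. Under $\D_j$, each $x_i$ with $i\ge1$ has positive mass $m\eta$, and has negative mass $\eta$ if $i\ne j$ and $0$ if $i=j$. The point $x_0$ carries the rest of $B$, with label frequency $\frac12$. For small $\eta$ both base rates lie in $I$. The adversary adds negative mass $\eta$ at $x_j$, so $M$ does not depend on $j$.

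Call $\sum_z(\TP-\FP)$ the \emph{gain} of a classifier. It is the error of rejecting everyone minus the classifier's error. Accepting a fraction $q<1$ of $A$ gives there the ratio
\[
U/V=\tau(q):=\frac{q\,u(\pi_A)}{(1-q)\,v(\pi_A)}
\]
and the gain $-(1-r)(1-2\pi_A)q$. For $q=O(\eta)$ this gain is $-\sigma\tau(q)+O(\eta^2)$.

Let $\Hc=\{h_1,\dots,h_m\}$, where $h_j$ accepts $x_j$ and the first point of $A$. In $B$ under $\D_j$, it has $U=m\eta$ and $V=rv(\frac12)+O(\eta)$, both independent of $j$. Choose $q^*=O(\eta)$ so that $\tau(q^*)$ equals their ratio. Then $h_j$ is fair on $\D_j$ and has gain $(1-\lambda)m\eta+O(\eta^2)$.

Now let $f$ be fair on $M$ and accept a fraction $q$ of $A$. Average its gain over $j$. The gain in $B$ is at most $m^2\eta$, so the total is negative unless $q=O(\eta)$. In that case the average gain in $B$ is
\[
\lambda\sum_{i\ge1}f(x_i,B)(m+u_0)\eta\ \le\ \lambda\Ut_B\ =\ \lambda\tau(q)\Vt_B\ \le\ \sigma\tau(q)+O(\eta^2),
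\]
using $\Vt_B\le rv(\frac12)+O(\eta)$. So the average total gain is at most $O(\eta^2)$. The learner's input does not depend on $j$. Hence for some $j$ its expected loss is at least $(1-\lambda)m\eta-O(\eta^2)$. Let $\eta\to0$ and then $m\to\infty$, and note that $(1-\lambda)m\to1+u_0=\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
The upper bound is the case $\Lambda=2$. For the lower bound, put $s=\sqrt{2\eta}<1$ and take features on a circle of length one. Let $J$ be a uniformly random arc of length $s/(1+s)$. Group $A$ is uniform, all negative, and has mass $(1-s)/2$. Group $B$ has positive mass $1/2$ uniform on the circle, and negative mass $s/2$ uniform outside $J$. The adversary adds negative mass $s^2/2=\eta$ uniformly on $J$ in $B$. The negatives of $B$ are now uniform on the circle, so $\Dt$ does not depend on $J$.

A classifier that is fair on $\Dt$, with acceptance rate $t'$, has expected gain $t'(1-s)/2$ in $B$ and $-t'(1-s)/2$ in $A$. These sum to zero. Let $h_J$ accept $J$ in $B$ and a fixed arc of length $t=s/(1+s)^2$ in $A$. On clean data it has acceptance rate $t$ in both groups, and gain $t(1+s)/2-t(1-s)/2=s^2/(1+s)^2$. Take $\Hc$ to be the set of all $h_J$.
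\end{proof}

\subsection{The Square Root Regime}\label{app:sqrt}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii), upper bound]
Assume $\eta\le1$. Let $h\in\PQ$ be fair on $\D$, and mirror so that its level is $\theta\le1$. By \eqref{eq:erm}, it suffices to repair $h$ at a cost of $K_\F\sqrt\eta+O(\eta)$ under $\D$. If $v_0>0$, Lemma~\ref{lem:stable} gives cost $O(\eta)$. So let $v_0=0$, rescale so that $V=\FN$, and put $K=2\sqrt{K_1K_2}\le K_\F$.

Repair on $M$ to level $\theta'=\theta+\gamma$, with $0\le\gamma=O(\sqrt\eta)$ chosen below. Consider a group with $r>0$.

In case (b), $p\,\TP\le|E|\le\gamma U+\theta'U_\nu$. The cost $p(\TP-\FP)$ is positive only if $\FP<\TP$. It is then at most
\begin{equation}\label{eq:b}
\gamma U\Big(1-\frac{\FP}{\TP}\Big)+O(\nu_z)\le\gamma K_1r+O(\nu_z).
\end{equation}
For the inequality, increase $\TP$ to $\pi r$ and take $(w_1,w_0)=(\pi,\FP/r)$ in the definition of $K_1$.

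In case (a), we have $(1-p)E=p\theta'\bar U$, $E\le\nu_z-\gamma U$ and $\bar U\ge ru(\pi)$. Therefore
\begin{equation}\label{eq:a}
(1-p)\nu_z\ \ge\ \gamma(1-p)U+\theta'p\,r\,u(\pi).
\end{equation}

Let $u_{\min}=\min_Iu$. If $\theta\ge\sqrt\eta/(Ku_{\min})$, take $\gamma=0$. By \eqref{eq:a}, case (a) costs at most $pr\le K\nu_z/\sqrt\eta$. With \eqref{eq:b}, the total is at most $K\sqrt\eta+O(\eta)$.

Otherwise $\theta=O(\sqrt\eta)$, and we take $\gamma=\sqrt{K_2\eta/K_1}$. Then \eqref{eq:a} forces $p<1$. Since $\FN=\theta U$, we have $u_1\pi r=u_1(\TP+\FN)\le(1+u_1\theta)U$. So \eqref{eq:a} and Cauchy--Schwarz give
\[
(1+u_1\theta)(1-p)\nu_z\ \ge\ \gamma r\big[(1-p)u_1\pi+p\,u(\pi)\big]\ \ge\ \gamma r\,p(1-p)\big(\sqrt{u_1\pi}+\sqrt{u(\pi)}\big)^2 .
\]
The ratio $(1-\pi)/(\sqrt{u_1\pi}+\sqrt{u(\pi)})^2$ is nonincreasing in $\pi$, as one sees by dividing through by $1-\pi$. Hence it is at most $K_2$, and case (a) costs at most $p(1-\pi)r\le(1+u_1\theta)K_2\nu_z/\gamma$. The total is at most
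\[
\gamma K_1+(1+O(\sqrt\eta))\frac{K_2\eta}{\gamma}+O(\eta)=K\sqrt\eta+O(\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii), lower bound]
By mirroring, it suffices to treat $V=\FN$ and $K=2\sqrt{K_1K_2}$. Let $(w_1,w_0)$ attain $K_1$, so $w_1>w_0$ and $u_1w_1+u_0w_0>0$. Put $\pi=\pi_-$, $a=\sqrt{u_1\pi}$ and $b=\sqrt{u(\pi)}$, so $b\ge a$ and $b>0$. Let $r=\rho\sqrt\eta$ for a constant $\rho$ chosen below, on which implicit constants may depend.

Each group has two points $x_1,x_0$. Group $A$ has mass $1-r$. Fractions $w_1$ and $w_0$ of it are positives and negatives at $x_1$, and the rest are negatives at $x_0$. Group $B$ has positive mass $\pi r$ at $x_1$ and negative mass $(1-\pi)r$ at $x_0$. Let $\Hc=\{h^*\}$, where $h^*$ accepts exactly $x_1$. It is Bayes-optimal, and it is fair because it has no false negatives. The adversary adds positive mass $\eta$ at $x_0$ in $B$.

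Let $f$ be fair on $M$. We may assume its loss is at most $K\sqrt\eta$. Say it rejects $x_1$ in $A$ with probability $q$, and accepts $x_0$ in $B$ with probability $p$. Its loss is at least
\[
(1-r)q(w_1-w_0)+r(1-\pi)p ,
\]
so $q=O(\sqrt\eta)$. Its level in $A$ satisfies $\theta\le qw_1/\big((1-q)(u_1w_1+u_0w_0)\big)$, that is, $q(w_1-w_0)\ge(1-q)K_1\theta$.

Put $Q(p)=(1-p)a^2+pb^2$. Fairness in $B$, together with $p\le Q(p)/b^2$, gives
\[
(1-p)\eta\le\Vt_B=\theta\Ut_B\le\theta\big(rQ(p)+u_1p\eta\big)\le(1+O(\sqrt\eta))\,\theta rQ(p).
\]
In particular $Q(p)>0$, since $Q(p)=0$ would force $p=0$. The loss is therefore at least $(1-O(\sqrt\eta))\sqrt\eta\,\Phi(p)$, where
\[
\Phi(p)=\frac{K_1}{\rho}\cdot\frac{1-p}{Q(p)}+\rho(1-\pi)p .
\]

If $a>0$, take $\rho=\sqrt{K_1(1-\pi)}/a$. The derivative $\Phi'(p)=\rho(1-\pi)-K_1b^2/(\rho Q(p)^2)$ is nondecreasing. It vanishes at $p=a/(a+b)$, where $Q=ab$. So $\min\Phi=2\sqrt{K_1(1-\pi)}/(a+b)=K$, and the loss is at least $K\sqrt\eta-O(\eta)$.

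If $a=0$, the AM--GM inequality gives $\Phi(p)\ge K-K_1/(\rho b^2)$. Let $\eta\to0$ and then $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eo}]
Let $t$ be the clean true positive rate of $h^*$. For $\gamma\in(0,1]$, we move every group to rate $(1-\gamma)t$ on $M$. Consider a group with clean positive mass $P$, corrupted positive mass $\widetilde P>0$, and corrupted rate $\tilde t$. Groups with $\widetilde P=0$ need no repair. Put $\zeta=1-P/\widetilde P$, so that $\tilde t\ge(1-\zeta)t$ and $P\zeta\le\nu_z$.

If $\tilde t>(1-\gamma)t$, override with $0$. The error on $M$ grows by at most $\widetilde\TP-(1-\gamma)t\widetilde P\le\gamma P+\TP_\nu$.

If $\tilde t<(1-\gamma)t$, then $\zeta>\gamma$. Override with $1$ with probability
\[
p=1-\frac{1-t+\gamma t}{1-\tilde t}\le1-\frac{1-t+\gamma t}{1-t+\zeta t}\le1-\frac\gamma\zeta\le\frac{\zeta}{4\gamma}.
\]
The clean negative mass is at most $(c-1)P$, so the error on $M$ grows by at most $(c-1)\nu_z/(4\gamma)+\TN_\nu$.

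Since $\err_M(h^*)=\err_\D(h^*)+\sum_z(\FP_\nu+\FN_\nu)$, the first two inequalities of \eqref{eq:erm} bound the loss by $\gamma\bar\pi+(c-1)\eta/(4\gamma)+\eta$. Take $\gamma=\sqrt{(c-1)\eta/(4\bar\pi)}$ if this is at most $1$. Otherwise take $\gamma=1$. Then no group is overridden with $1$, and the loss is at most $\bar\pi+\eta\le\sqrt{(c-1)\bar\pi\eta}+\eta$.

For $I=[1/c,1]$ we have $K_1=1$, $K_2=(c-1)/4$ and $a>0$. The preceding proof then gives the lower bound $\sqrt{(c-1)\eta}-O(\eta)$.
\end{proof}

\section{Proof for the Constant Regime}\label{app:constant}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Suppose $\beta^*(\alpha)\to0$ along some sequence $\alpha\to0$. All limits below are taken along it. We show that $\F$ is a single split constraint.

In each instance below, the two groups have the same clean conditional distribution, and $\Hc=\{h^*\}$ with $h^*$ the Bayes classifier. The two confusion matrices of $h^*$ are proportional, so it is fair. By assumption, there are classifiers that are fair on $M$ and have loss tending to zero.

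Let $G$ be the set of normalized confusion matrices with positive entries such that $\TP>\FP$, $\TN>\FN$ and $\pi_-<\TP+\FN<\pi_+$. It is open in the simplex. Let
\[
T(\pi,q)=\big(q\pi,\ q(1-\pi),\ (1-q)\pi,\ (1-q)(1-\pi)\big)
\]
be the matrix of a coin of bias $q$ at base rate $\pi$. Identify a form $\ell$ with the pair $(a,b)$ of affine functions $a(\pi)=\ell(T(\pi,1))$ and $b(\pi)=\ell(T(\pi,0))$. Then $\ell(T(\pi,q))=qa(\pi)+(1-q)b(\pi)$.

\medskip\noindent
\textbf{Step 1.} \emph{For all $C\in G$ and $\pi\in(0,1)$ there is $q\in[0,1]$ such that every $\Pi\in\F$ contains a nonzero form vanishing at both $C$ and $T(\pi,q)$.}

Give each group a point $x_1$ with conditional positive and negative masses $\TP,\FP$, and a point $x_0$ with masses $\FN,\TN$. Let $B$ have mass $r=\eta\min(\pi,1-\pi)/2$. The adversary adds mass to $B$ until each of its points has mass $(r+\eta)/2$ and label frequency $\pi$. This is possible because each of the four target masses is at least $r$.

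Every classifier now has a normalized matrix of the form $T(\pi,q)$ in $B$. In $A$ the Bayes decisions are strict, so vanishing loss forces the normalized matrix to converge to $C$. For each $\Pi$ take a unit form witnessing fairness. Pass to a subsequence along which $q$ and these forms converge.

\medskip\noindent
\textbf{Step 2.} \emph{No $\Pi\in\F$ equals $\{(a,\kappa a):a\text{ affine}\}$ for a real $\kappa$.}

Let each group have mass $\frac12$ and a single point with label frequency $\pi\in(\frac12,\pi_+)$. The adversary adds positives to $B$, raising its frequency to $\pi'>\pi$. Vanishing loss forces the two acceptance probabilities $q,q'$ to tend to $1$. Fairness requires a nonzero $a$ with
\[
(q+\kappa(1-q))\,a(\pi)=(q'+\kappa(1-q'))\,a(\pi')=0 .
\]
Eventually both prefactors are nonzero. Then $a$ has two roots, a contradiction.

\medskip\noindent
\textbf{Step 3.} \emph{Every $\Pi\in\F$ is split.}

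Call $(a,b)$ \emph{safe} if $ab\le0$ on $[0,1]$. This condition is closed and invariant under scaling. For a dense set of $C\in G$, namely those outside the common kernel of $\Pi$, the form in $\Pi$ vanishing at $C$ is unique up to scale. By Step 1 it has $a(\pi)b(\pi)\le0$ for every $\pi\in(0,1)$, so it is safe. By compactness,
\begin{equation}\label{eq:safe}
\text{at every point of $\overline G$, some nonzero safe form in $\Pi$ vanishes.}
\end{equation}
The closure $\overline G$ contains $(\frac12,0,0,\frac12)$, and $T(\pi,1)$ for all $\pi\in(\frac12,\pi_+)$.

Suppose $\Pi$ has no nonzero form with $a=0$. Then $\Pi=\{(a,La)\}$ for a linear map $L$ on the two-dimensional space of affine functions. For $\pi\in(\frac12,\pi_+)$ let $a_\pi(t)=t-\pi$. By \eqref{eq:safe} at $T(\pi,1)$, the form $(a_\pi,La_\pi)$ is safe. So $La_\pi$ is nonnegative to the left of $\pi$ and nonpositive to the right. It vanishes at $\pi$, and is therefore a multiple of $a_\pi$. Thus $L$ has infinitely many eigenlines and is scalar, contradicting Step 2.

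Hence $\Pi$ contains a nonzero form $(0,b)$. By mirroring, it also contains a nonzero form $(a,0)$, and these two span it. Apply \eqref{eq:safe} at a point of $G$ where neither vanishes. After rescaling $a$ and $b$, this shows that $(a,-b)$ is safe, so $ab\ge0$ on $[0,1]$. Since $ab$ is not identically zero, the safe forms in $\Pi$ are exactly $(sa,-s'b)$ with $ss'\ge0$.

Suppose $a$ or $b$ changes sign in $(0,1)$. Then both do, at the same point, and $b$ is a positive multiple of $a$. So $a(1)$ and $-b(0)$ are nonzero and have the same sign. Every nonzero safe form then takes the value $(sa(1)-s'b(0))/2\ne0$ at $(\frac12,0,0,\frac12)$, contradicting \eqref{eq:safe}. So neither changes sign, and $\Pi$ is split.

\medskip\noindent
\textbf{Step 4.} \emph{$\F$ has only one plane.}

Let $\mathrm{span}(U,V)$ and $\mathrm{span}(U',V')$ be split planes in $\F$. All four forms are positive on $G$. For each $C\in G$, Step 1 with $\pi=\frac12$ gives a $q$, necessarily in $(0,1)$, with
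\[
\frac{U(C)\,v(\frac12)}{V(C)\,u(\frac12)}=\frac q{1-q}=\frac{U'(C)\,v'(\frac12)}{V'(C)\,u'(\frac12)} .
\]
So $U/U'$ is a constant multiple of $V/V'$ on the open cone over $G$. The first ratio depends only on $(\TP,\FP)$ and the second only on $(\FN,\TN)$. Both are therefore constant, and the planes coincide.
\end{proof}

\section{Proofs of the Extensions}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Mirror if needed and apply Lemma~\ref{lem:stable} to $h^*$. Passing from distributions to confusion matrices does not increase either distance, so $\omega\le d_{\rm H}$ and $\Delta\le2d_{\rm TV}$. If $u_1v_0>0$, then $v_0>0$ also after mirroring. Finally, $\err_{\Dt}(\hat f)\le\err_{\Dt}(g)$ implies $\err_\D(\hat f)\le\err_\D(g)+2d_{\rm TV}$, and $d_{\rm TV}\le d_{\rm H}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We may assume that $\varepsilon$ is below a small constant. Theorem I.3 of \cite{Agr} states that the empirical distribution $\widehat P$ of $n$ draws from a distribution $P$ on $m$ symbols satisfies $\mathbb E\,e^{t\,\mathrm{KL}(\widehat P\|P)}\le(1-t/n)^{-(m-1)}$ for $0\le t<n$. Take $t=n/2$, and use Markov's inequality and $d_{\rm H}^2\le\mathrm{KL}$. With probability at least $1-\delta/3$,
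\begin{equation}\label{eq:hell}
d_{\rm H}(\widehat P,P)=O\Big(\sqrt{(m+\log(1/\delta))/n}\Big).
\end{equation}

Let $\hat\alpha$ be the marked fraction and $\hat\eta=\hat\alpha/(1-\hat\alpha)$. By \eqref{eq:hell} with $m=2$, $\sqrt{\hat\alpha}\le\sqrt\alpha+O(\varepsilon)$. In particular $\hat\alpha\le\frac12$. Given the marks, the unmarked examples are independent draws from $\D$. Let $\widehat\D$ be their empirical distribution. Whatever the adversary does, the corrupted sample is proportional to $\widehat\D+\nu$, with $\nu$ of mass $\hat\eta$.

The class $\PQ$ lies in the convex hull of the classifiers that, for some $h\in\Hc$, equal $h$, $0$ or $1$ in each group. Their growth function is at most $3^k$ times that of $\Hc$, so their VC dimension is $O(d+k)$. The standard VC uniform convergence bound gives $|\err_\D-\err_{\widehat\D}|=O(\varepsilon)$ on $\PQ$, with probability at least $1-\delta/3$.

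Apply \eqref{eq:hell} to the $4k$ values of $(z,y,h^*(x,z))$. Lemma~\ref{lem:stable} then gives $h\in\PQ$ that is fair on $\widehat\D$ and has $\err_\D(h)\le\err_\D(h^*)+O(\varepsilon)$. We now run the upper bound proofs of Theorem~\ref{thm:main} on $h$, with $\widehat\D$ as the clean distribution. In case (i) this yields loss $\Lambda\hat\eta+O(\varepsilon)\le\Lambda\eta+O(\varepsilon)$.

In case (ii) we must control the empirical base rates $\hat\pi_z$. Let $\phi$ be the angle between the vectors $\sqrt{r_z}(\sqrt{\pi_z},\sqrt{1-\pi_z})$ and $\sqrt{\hat r_z}(\sqrt{\hat\pi_z},\sqrt{1-\hat\pi_z})$. Their distance is at most $\omega_z$ and at least $\sqrt{\hat r_z}\sin\phi$. Also $|\hat\pi_z-\pi_z|\le\sin\phi$. Hence $\sum_z\hat r_z(\hat\pi_z-\pi_z)^2=O(\varepsilon^2)$.

Enlarge $I$ by $\sqrt\varepsilon$ on each side, within $[0,1]$. The groups with $\hat\pi_z$ outside the enlarged interval have total empirical mass $O(\varepsilon)$, so they can be repaired to any level at that cost. The other groups obey the group-by-group bounds of Appendix~\ref{app:sqrt} for the enlarged interval. Under small enlargements, $K_1$ and $K_2$ are positive and Lipschitz in the endpoints that move, and $u,v$ stay bounded away from zero. So the implicit constants are uniform, and the loss is at most
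\[
(K_\F+O(\sqrt\varepsilon))\sqrt{\hat\eta}+O(\hat\eta+\varepsilon)\le K_\F\sqrt\alpha+O(\alpha+\varepsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Here all matrices are normalized, $U=\TP+\FP$, and $V=\FN+\TN^s$.

\emph{Upper bound.} Let $\zeta_z$ be the corrupted fraction of group $z$. Its average under $\Dt$ is $\alpha$. Corruption changes $U$ and $V$ by $O(\zeta_z)$. Overriding with $1$ raises $U$ and lowers $V$ continuously to $0$. Overriding with $0$ raises $V$ and lowers $U$ continuously to $0$. So every level can be reached. We bound the added error within each group under $\Dt$. Let $\theta$ be the clean level of $h^*$.

If $\theta\ge1$, restore level $\theta$. The gap $|\Ut-\Vt/\theta|$ is $O(\zeta_z)$, and each unit of changed decisions closes it by at least one unit. The cost is $O(\zeta_z)$.

If $\theta<1$, then $V\le U$ and $\FN+\TN=1-U$ imply $U=\Omega(1)$. Aim at level $\theta+\gamma$ with $\gamma\le1$. The gap is $E=\Vt-(\theta+\gamma)\Ut=-\gamma U+O(\zeta_z)$. If $E<0$, each unit of lost true positives closes it by at least one unit, so the cost is $O(\gamma+\zeta_z)$. If $E>0$, then $\zeta_z=\Omega(\gamma)$ and $E=O(\zeta_z)$. Losing mass $w$ of true negatives lowers $V$ by at least $w^s$, so the cost is at most $E^{1/s}=O(\zeta_z\gamma^{1/s-1})$.

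Average over groups and add $2\alpha$ to pass from $\Dt$ to $\D$. Fair-ERM loses $O(\gamma+\alpha\gamma^{1/s-1})$. Take $\gamma=\alpha^{s/(2s-1)}$.

\emph{Lower bound.} Put $w=\eta^{1/(2s-1)}$. In both groups, a fraction $w$ consists of negatives at $x_0$. The rest lies at $x_1$, with a fixed label frequency in $(\frac12,\pi_+)$. The Bayes classifier $h^*$ is fair. Group $B$ has mass $w^{s-1}$, and the adversary adds positive mass $\eta=w^{s-1}w^s$ at $x_0$ in $B$.

Suppose classifiers fair on $\Dt$ have loss $o(w^s)$ along a sequence $\alpha\to0$. They reject $x_0$ in $B$ with probability $1-o(1)$, so the statistic in $B$ is at least $(2-o(1))w^s$. They reject $x_1$ in $A$ with probability $q=o(w^s)$, so the statistic in $A$ is at most $(q+(w+q)^s)/(1-w-q)=(1+o(1))w^s$. This contradicts fairness. The loss is therefore $\Omega(w^s)=\Omega(\alpha^{s/(2s-1)})$.
\end{proof}

\end{document}
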